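\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\NB}{\mathbb{N}}
\newcommand{\EB}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{On empty balls, good distributions and generalisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of MacDonald, Valmadre and Lucey that bounds the error of an interpolating model by its input-output Jacobian near the training sample, including the rate $(\log(N\epsilon^{-1})/N)^{1/d}$ for $d$-dimensional data. The substance of that result is an estimate for the covering radius of a random sample. The usual proof constructs a net, counts it by packing and takes a union bound. We replace all three steps by drawing one extra point and conditioning in two orders, which also removes a factor $2^d$ from the usual tail bound. No Riemannian geometry is needed beyond the definition of volume. We recover the explicit radii for the cube and the sphere, and show by example which restrictions must be added to some of the original statements.
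\end{abstract}

\section{Introduction}

This paper concerns the generalisation bound of MacDonald, Valmadre and Lucey \cite{mvl}. Suppose a Lipschitz model interpolates a Lipschitz target on $N$ random points. Their Theorem 6.1 bounds the test error, with probability $1-\epsilon$, by a radius $\delta(N,\epsilon)$ times a factor involving the model's Jacobian near the sample. Their Theorem 4.2 supplies the radius: it is $O\big((\log(N\epsilon^{-1})/N)^{1/d}\big)$ for compact $d$-manifolds and their Lipschitz images, with explicit constants for cubes and spheres. We regard these two statements together as the main theorem, and prove both.

Nearly all of the work lies in showing that the sample leaves no large ball empty. There are infinitely many possible centres for such a ball, and the standard remedy is to discretise them. Our proof rests on the observation that \emph{a fresh test point will find the empty ball by itself}. If a large ball is empty, the test point has a definite chance of landing near its centre, and hence far from the sample. But if the test point is drawn first, it is exponentially unlikely that the whole sample stays far from it.

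The paper makes three contributions.
\begin{enumerate}
\item In Section \ref{sec:theory} we turn this observation into a criterion: the covering radius is at most $a+b$, with probability $1-\epsilon$, if balls of radius $a$ have mass at least $1/N$ and balls of radius $b$ have mass at least $\log(N\epsilon^{-1})/N$. The radii of \cite{mvl} follow by substitution.
\item In Section \ref{sec:generalisation} we deduce the generalisation bound, uniformly over the support, by working inside a single ball. This bypasses the global Lipschitz estimate \cite[Theorem 4.3]{mvl} used in the original proof.
\item In Section \ref{sec:sharpening} we explain why the bypass is necessary: the global estimate can fail when the support is not convex. We give a corrected version.
\end{enumerate}

\section{Related work}

\textbf{Covering radii of random samples:} The simplest earlier proof we know is the net argument of Cuevas and Rodr\'iguez-Casal \cite{cuevas}, Chazal, Glisse, Labru\`ere and Michel \cite{chazal}, and Reznikov and Saff \cite[Theorem 2.1]{reznikov}. One chooses a maximal $r$-separated set, shows that it is a net, bounds its size using disjoint smaller balls, and sums over the net. If balls of radius $r$ have mass at least $\min\{1,cr^d\}$, this gives
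\begin{equation}\label{eq:classical}
\Pr[\rho>2r]\leq \frac{2^d}{cr^d}\,e^{-Ncr^d}
\end{equation}
for the covering radius $\rho$ \cite[Theorem 3.3]{chazal}. Nets remain the standard method; see \cite[Lemma 17]{mcpherson} for a recent instance, and \cite{alvarado} for a variant with partitions. The proof in \cite{mvl} follows \cite{reznikov}. It omits the factor $2^d$ by treating the balls of radius $r$ about an $r$-separated set as disjoint, which they need not be. Our Lemma \ref{lem:hole} shows that the inequality asserted there is nevertheless true.

\textbf{Uncovered mass and extra samples:} The ingredients of our lemma are classical. Computing the expected measure of a random set by exchanging integrals goes back at least to Robbins \cite{robbins}. The mass left uncovered by balls about a sample is the metric \emph{missing mass} of Berend and Kontorovich \cite{berend}, studied further by Maurer \cite{maurer}. In \cite{berend} its expectation is bounded using covering numbers; we use the expectation to prove covering. Estimating an event in two ways with the help of an auxiliary sample is the device of Vapnik and Chervonenkis \cite{vc} and of Haussler and Welzl \cite{hw}, and here a single auxiliary point suffices. We know of no earlier statement of Lemma \ref{lem:hole}, although an argument this short may be folklore.

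\textbf{Jacobians and generalisation:} The idea of comparing a test point with a nearby training point and controlling the difference by input derivatives is taken from \cite{mvl}, who credit Ma and Ying \cite{ma}. Our only change to that step is to keep it local.

\section{Background and paper outline}

\subsection{Samples and balls}

Let $\PB$ be a Borel probability measure on $\RB^n$ and let $x_1,\dots,x_N$ be independent draws from $\PB$. We write $\Pr$ for probability over the draws and $B(x,r)$ for the closed Euclidean ball. The \emph{covering radius} of the sample and the \emph{least ball mass} of $\PB$ are
\[
\rho:=\sup_{y\in\supp(\PB)}\min_i\|y-x_i\|_2,\qquad m(r):=\inf_{y\in\supp(\PB)}\PB[B(y,r)].
\]
Thus $\rho\leq r$ exactly when the balls $B(x_i,r)$ cover $\supp(\PB)$. For $0<\epsilon<1$ we abbreviate
\[
L:=\log(N\epsilon^{-1}),\qquad t:=L/N,\qquad\text{so that}\qquad Ne^{-Nt}=\epsilon.
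\]

\subsection{Jacobians}

For a Lipschitz map $f:\RB^n\to\RB^{n'}$, the Jacobian $Jf$ exists almost everywhere, and $\|Jf\|_2$ is its spectral norm. Its variation over a set $S$ is $V_S(Jf):=\sup\|Jf(x)-Jf(y)\|_2$, taken over the points $x,y\in S$ at which it is defined. Given a radius $\delta$, put
\[
B_i:=B(x_i,\delta),\qquad K(f):=\max_i\big(\|Jf(x_i)\|_2+V_{B_i}(Jf)\big).
\]
As in \cite{mvl}, this presupposes that each $Jf(x_i)$ is defined. If $f$ is not differentiable at $x_i$, any assigned value will do, provided that it is also counted in the variation. By the triangle inequality $\|Jf\|_2\leq K(f)$ almost everywhere on $B_i$. Since $B_i$ is convex, the mean value inequality (valid for Lipschitz maps by mollification) shows that
\begin{equation}\label{eq:local}
f\text{ is $K(f)$-Lipschitz on each }B_i.
\end{equation}
Finally, $\|g\|_{Lip,\PB}$ is the Lipschitz constant of a map $g$ on $\supp(\PB)$, for the Euclidean distance.

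Sections \ref{sec:theory} and \ref{sec:generalisation} state the two halves of the main theorem, and Appendix \ref{app:proofs} proves them. Appendices \ref{app:range} and \ref{app:sharpening} contain complements on which Appendix \ref{app:proofs} does not depend.

\section{General theory}\label{sec:theory}

We first restate \cite[Definition 4.1]{mvl}.

\begin{definition}
A radius $r$ is \textbf{admissible} for $(N,\epsilon)$ if $\Pr[\rho>r]\leq\epsilon$. Given $\delta:\NB\times(0,1)\to\RB_{>0}$ that decreases to zero in $N$ for each $\epsilon$, the measure $\PB$ is $\delta$-\textbf{good} if $\delta(N,\epsilon)$ is admissible for every $(N,\epsilon)$.
\end{definition}

The following lemma is the probabilistic content of the proof.

\begin{lemma}\label{lem:hole}
For every $\PB$ and all $a,b>0$,
\begin{equation}\label{eq:hole}
m(a)\,\Pr[\rho>a+b]\leq(1-m(b))^N.
\end{equation}
In particular, $a+b$ is admissible whenever $m(a)\geq 1/N$ and $m(b)\geq\min\{1,t\}$.
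\end{lemma}

Taking $a=b=r$ gives \eqref{eq:classical} without the factor $2^d$. Inserting lower bounds for $m$ gives our version of \cite[Theorem 4.2]{mvl}.

\begin{theorem}\label{thm:good}
Let $d\geq1$.
\begin{enumerate}
\item[(i)] Let $M\subset\RB^n$ be a compact embedded $C^1$ submanifold of dimension $d$, with boundary and corners allowed. For some $R>0$, its normalised volume measure is $\delta$-good with
\[
\delta(N,\epsilon)=2R\bigg(\frac{1+\log(N\epsilon^{-1})}{N}\bigg)^{1/d}.
\]
For $N\geq3$ this is at most $4R\,(\log(N\epsilon^{-1})/N)^{1/d}$.
\item[(ii)] For the uniform measure on $[0,1]^d$, the radius
\[
\delta_{\rm cube}:=\frac{4\,\Gamma(\frac d2+1)^{1/d}}{\sqrt\pi}\bigg(\frac{\log(N\epsilon^{-1})}{N}\bigg)^{1/d}
\]
is admissible whenever $N\geq3$ and $\delta_{\rm cube}\leq2$.
\item[(iii)] For the uniform measure on the unit sphere $S^d\subset\RB^{d+1}$, the radius
\[
\delta_{\rm sphere}:=2^{1+1/d}\bigg(\frac{\log(N\epsilon^{-1})}{N}\bigg)^{1/d}
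\]
is admissible for all $\epsilon$ once $N$ is sufficiently large in terms of $d$.
\item[(iv)] If $\PB$ is $\delta$-good and $g$ is Lipschitz, then the image measure $g_*\PB$ is $\|g\|_{Lip,\PB}\,\delta$-good.
\end{enumerate}
\end{theorem}

Part (i) drops the connectedness assumed in \cite{mvl}. Its proof also avoids the exponential map and the injectivity radius used there, which are problematic at a boundary. Part (iii) improves the radius of \cite{mvl}, which carries an extra factor $(1-\gamma)^{-1/2}$ with $0<\gamma<1$.

In part (ii), the condition $\delta_{\rm cube}\leq2$ is the range in which the formula for the volume of a corner ball, used both here and in \cite{mvl}, is valid. The radius is stated in \cite{mvl} without any restriction on $N$ and $\epsilon$. That is slightly too much to ask, but only extreme cases need be excluded.

\begin{proposition}\label{prop:cube}
The radius $\delta_{\rm cube}$ is admissible for all $N\geq2$ and $0<\epsilon<1$, except possibly when both $d>70$ and $\epsilon<2^{-N}$. Exceptions of both kinds occur. It is inadmissible for $N=1$ and $\epsilon$ near $1$, and for all sufficiently large $d$ and every $N$ it is inadmissible for some $\epsilon$.
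\end{proposition}

\section{Generalisation}\label{sec:generalisation}

We now state \cite[Theorem 6.1]{mvl}, with its original hypotheses and constants. The bound holds at every point of the support, and not only on average.

\begin{theorem}\label{thm:generalisation}
Fix a $\delta$-good measure $\PB$, a Lipschitz target $f^*:\supp(\PB)\to\RB^{n'}$, a sample size $N$ and $0<\epsilon<1$. Outside an event of probability at most $\epsilon$, every Lipschitz $f:\RB^n\to\RB^{n'}$ with $f(x_i)=f^*(x_i)$ for all $i$ obeys
\[
\sup_{x\in\supp(\PB)}\|f(x)-f^*(x)\|_2\leq\delta(N,\epsilon)\Big(\|f^*\|_{Lip,\PB}+\max_i\big(\|Jf(x_i)\|_2+V_{B(x_i,\delta(N,\epsilon))}(Jf)\big)\Big).
\]
The same bound therefore holds for $\EB_{x\sim\PB}\|f(x)-f^*(x)\|_2$.
\end{theorem}

The proof uses only that $\delta(N,\epsilon)$ is admissible for the given pair $(N,\epsilon)$. Any of the admissible radii of Section \ref{sec:theory} may therefore be substituted.

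\section{Progressive sharpening}\label{sec:sharpening}

The original proof of Theorem \ref{thm:generalisation} passes through the assertion \cite[Theorem 4.3]{mvl} that $\|f\|_{Lip,\PB}\leq K(f)$ with probability $1-\epsilon$, where $K(f)$ is formed with radius $\delta=\delta(N,\epsilon)$. This assertion also underlies the progressive sharpening bound \cite[Theorem 5.1]{mvl}. It needs a further hypothesis, because a segment joining two points of the support may leave the balls $B_i$.

\textbf{A half circle:} Let $\PB$ be uniform on $\{(\cos\theta,\sin\theta):|\theta|\leq\pi/2\}$, which is good by Theorem \ref{thm:good}. Let $f$ be smooth, compactly supported and equal to the polar angle near this arc. Then $\|Jf(x_i)\|_2=1$ and $K(f)=1+O(\delta)$ for every sample, whereas the endpoints give $\|f\|_{Lip,\PB}\geq\pi/2$. Hence \cite[Theorem 4.3]{mvl} fails for large $N$. So does \cite[Theorem 5.1]{mvl}, which is \eqref{eq:sharpening} below with Euclidean distance in the denominator: take $f^*=f$, $\ell=1/10$ and sample points near the two endpoints.

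\textbf{A correction:} It suffices to measure distance by $\dist(x,y)$, the infimum of the lengths of paths from $x$ to $y$ in $\supp(\PB)$.

\begin{proposition}\label{prop:path}
Let $\PB$ be $\delta$-good. With probability at least $1-\epsilon$, every Lipschitz $f$ satisfies $\|f(x)-f(y)\|_2\leq K(f)\dist(x,y)$ whenever $\dist(x,y)<\infty$. If moreover $\|f(x_i)-f^*(x_i)\|_2\leq\ell$ for all $i$, for some target $f^*$, then
\begin{equation}\label{eq:sharpening}
\max_i\|Jf(x_i)\|_2\geq\frac{\|f^*(x_j)-f^*(x_k)\|_2-2\ell}{\dist(x_j,x_k)}-\max_iV_{B_i}(Jf)
\end{equation}
whenever $0<\dist(x_j,x_k)<\infty$.
\end{proposition}

For a convex support, $\dist$ is the Euclidean distance and both original statements are recovered.

\section{Discussion}

The saving over the net argument comes from letting $\PB$ itself search for the empty ball. No auxiliary set has to be built or counted, and the prefactor $1/m(a)$ is the reciprocal of the chance that the search succeeds. Lemma \ref{lem:hole} uses only the triangle inequality and independence, so it holds verbatim in any separable metric space.

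Our treatment has two limits. We do not determine exactly where $\delta_{\rm cube}$ fails within the regime $d>70$, $\epsilon<2^{-N}$. We also say nothing about the ansatz of \cite{mvl} linking the Jacobian to the loss Hessian, which is supported there by experiment and plays no part in the theorems.

\section{Conclusion}

The generalisation bound of \cite{mvl} and its rate follow from one extra sample point, a lower bound on the mass of a ball, and the mean value inequality. The resulting proof is shorter than the net argument and gives a better tail bound.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:hole}]
Draw one more independent point $x_0$ from $\PB$, and let $E$ be the event that $B(x_0,b)$ contains none of $x_1,\dots,x_N$. Conditioning on $x_0$ gives $\Pr[E]\leq(1-m(b))^N$.

Now condition on $x_1,\dots,x_N$ instead. If $\rho>a+b$, then some ball $B(y,a+b)$ with $y\in\supp(\PB)$ misses the sample, and $E$ occurs whenever $x_0\in B(y,a)$. Hence $\Pr[E]\geq m(a)\Pr[\rho>a+b]$, which proves \eqref{eq:hole}. Under the stated conditions on $a$ and $b$, it gives $\Pr[\rho>a+b]\leq Ne^{-Nt}=\epsilon$.
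\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:good}]
(i) Restricting a chart to a small closed cube shows that every point of $M$, including a boundary or corner point, has a neighbourhood which is the image of a $C^1$ embedding $\varphi:[0,1]^d\to M$. Finitely many of these images cover $M$. The derivatives of the embeddings are bounded and their volume densities are continuous and positive. So there are $\Lambda,c>0$ such that each $\varphi$ is $\Lambda$-Lipschitz and satisfies $\PB[\varphi(A)]\geq c\vol(A)$ for Borel sets $A$. We may take $\Lambda\geq\operatorname{diam}(M)$.

For $0<s\leq1$, every point of $[0,1]^d$ lies in a subcube of side $s$, whose image has diameter at most $\Lambda\sqrt d\,s$ and mass at least $cs^d$. For $s>1$, a ball of radius $\Lambda\sqrt d\,s$ centred on $M$ contains $M$. With $R:=\Lambda\sqrt d\,c^{-1/d}$, we conclude that
\[
m(R\lambda)\geq\min\{1,\lambda^d\}\qquad(\lambda>0).
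\]
By Lemma \ref{lem:hole}, $RN^{-1/d}+Rt^{1/d}$ is admissible. It is at most $2R((1+L)/N)^{1/d}$, which decreases to zero in $N\geq1$. For $N\geq3$ we have $1+L\leq2L$.

(ii) Let $U$ be uniform on $[0,1]$. For $z,s\in[0,1]$ we have $\Pr[|U-z|\leq s]\geq s$, so $|U-z|$ is stochastically smaller than $U$. As the coordinates are independent, a ball has least mass when centred at a corner. Thus
\[
m(r)=\omega_d\,(r/2)^d\qquad(0<r\leq1),
\]
where $\omega_d=\pi^{d/2}/\Gamma(\frac d2+1)$ is the volume of the unit ball. For $a=b=\delta_{\rm cube}/2$ this gives $m(a)=m(b)=t\geq1/N$, and Lemma \ref{lem:hole} applies.

(iii) For $0<s\leq1$, concavity gives $\sin(s\theta)\geq s\sin\theta$ on $[0,\pi/2]$. Hence
\[
\int_0^{s\pi/2}\sin^{d-1}\theta\,d\theta\geq s^d\int_0^{\pi/2}\sin^{d-1}\theta\,d\theta.
\]
This is the familiar comparison of a cap with a hemisphere, an elementary case of the Bishop--Gromov inequality. Since chords are shorter than arcs, it yields
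\begin{equation}\label{eq:cap}
m(s\pi/2)\geq s^d/2\qquad(0<s\leq1).
\end{equation}
Put $\lambda:=(2t)^{1/d}$, so that $\delta_{\rm sphere}=2\lambda$. If $\lambda\geq1$, this radius is at least the diameter. Otherwise take $b=\lambda\pi/2$ and $a=b/4$. Then $m(b)\geq t$, and $m(a)\geq4^{-d}t\geq1/N$ once $\log N\geq4^d$. Lemma \ref{lem:hole} applies, and $a+b=5\pi\lambda/8<2\lambda$.

(iv) The support of a good measure is bounded, hence compact, so $\supp(g_*\PB)=g(\supp(\PB))$. The points $g(x_i)$ are independent draws from $g_*\PB$, and their covering radius is at most $\|g\|_{Lip,\PB}\,\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generalisation}]
Write $\delta=\delta(N,\epsilon)$. With probability at least $1-\epsilon$, every $x\in\supp(\PB)$ lies in some $B_i$. Then \eqref{eq:local} and $f(x_i)=f^*(x_i)$ give
\[
\|f(x)-f^*(x)\|_2\leq\|f(x)-f(x_i)\|_2+\|f^*(x_i)-f^*(x)\|_2\leq\delta\big(K(f)+\|f^*\|_{Lip,\PB}\big).\qedhere
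\]
\end{proof}

\section{On the range of the explicit radii}\label{app:range}

\subsection{The cube}

When $\delta_{\rm cube}>2$, the corner ball of radius $\delta_{\rm cube}/2$ protrudes through the opposite faces. Neither the argument above nor that of \cite{mvl} then applies. We settle this range by a direct count.

\begin{proof}[Proof of Proposition \ref{prop:cube}]
Write $\delta=\delta_{\rm cube}$ and let $N\geq2$. Any radius of at least $\sqrt d$ is admissible. For $d=1$, Theorem \ref{thm:good}(ii) therefore leaves only the case $N=2$ and $\delta=L\in(\log2,1)$. Covering then fails only if both points lie within $1-\delta$ of the same endpoint, which has probability at most $2(1-\delta)^2\leq2e^{-\delta}=\epsilon$.

Let $d\geq2$. Stirling's inequality $\Gamma(z+1)\geq\sqrt{2\pi z}\,(z/e)^z$ gives
\begin{equation}\label{eq:stirling}
(\delta/\sqrt d)^d\geq t\sqrt{\pi d}\,\Big(\frac{8}{\pi e}\Big)^{d/2}.
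\end{equation}
Define the \emph{core} of a cube of side $s$ to be the set of its points within $s\sqrt{d/8}$ of its centre. The core has at least half the volume of the cube: for $v$ uniform on $[-1,1]^d$ we have $\sum_jv_j^2\leq\sum_j|v_j|$, and the latter sum is symmetric about $d/2$. A point of the core is within $\kappa s\sqrt d$ of every point of the cube, where $\kappa:=(2+\sqrt2)/4$.

Set $\sigma:=\delta/(\kappa\sqrt d)$ and $u:=\sigma^d/t$. Since $8/(\pi e\kappa^2)>1.285>e^{1/4}$, Equation \eqref{eq:stirling} gives $u^2\geq\pi d\,e^{d/4}\geq\pi e\,d^2/4$, so $u\geq1.46\,d$. In particular
\[
u\geq 2/\log2>e\qquad\text{and}\qquad u\geq2d\log2.
\]

Suppose first that $\sigma<1$. Then $N>uL>2$, so $N\geq3$ and $L\geq1$. Cover $[0,1]^d$ by $\lceil1/\sigma\rceil^d\leq2^d/(ut)$ subcubes of side $\sigma$, allowing overlaps. If every core contains a sample point then $\rho\leq\delta$. Each core has mass at least $ut/2$, so
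\[
\Pr[\rho>\delta]\leq\frac{2^d}{ut}\,e^{-uL/2}
=\epsilon\,\frac{2^de^{-(u/2-1)L}}{uL}
\leq\epsilon\cdot\frac eu\cdot2^de^{-u/2}\leq\epsilon.
\]

Suppose next that $\sigma\geq1$. One sample point in the core of $[0,1]^d$ now suffices, so $\Pr[\rho>\delta]\leq2^{-N}$. This settles the case $\epsilon\geq2^{-N}$. If $\epsilon<2^{-N}$ then $t>\log2$, and the logarithm of the right side of \eqref{eq:stirling} exceeds
\[
h(d):=\log\log2+\tfrac12\log(\pi d)+\tfrac d2\log\frac{8}{\pi e}.
\]
The function $h$ is concave, with $h(1)>0.17$ and $h(70)>0.04$. Hence $\delta\geq\sqrt d$ for $d\leq70$. This proves admissibility in all the cases claimed.

It remains to give the exceptions. If $N=1$, then $\rho\geq\sqrt d/2$ always, while $\delta\to0$ as $\epsilon\to1$. For the second kind, put $t_d:=\omega_d(0.99\sqrt d/4)^d$. Stirling's formula gives $t_d^{1/d}\to0.99\sqrt{\pi e/8}>1$, so $t_d>1+d\log200$ for large $d$. For any $N$, choose
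\[
\epsilon:=Ne^{-Nt_d}\leq e^{-N(t_d-1)}<200^{-dN}.
\]
Then $t=t_d$ and $\delta=0.99\sqrt d$. With probability $200^{-dN}>\epsilon$ the whole sample lies in $[0,1/200]^d$, and in that case $\rho\geq0.995\sqrt d>\delta$.
\end{proof}

\subsection{The sphere}

The threshold $\log N\geq4^d$ in the proof of Theorem \ref{thm:good}(iii) was chosen for brevity and uniformity in $\epsilon$. It is also enough that $L\geq17$ and $\lambda=(2t)^{1/d}\leq8/9$. Split the same radius $5\pi\lambda/8$ as $a=\pi\lambda/16$ and $b=9\pi\lambda/16$. By \eqref{eq:cap}, $m(a)\geq8^{-d}t$ and $m(b)\geq(9/8)^dt\geq(1+d/8)t$. Equation \eqref{eq:hole} then gives
\[
\Pr[\rho>\delta_{\rm sphere}]\leq\frac{\epsilon}{L}\big(8e^{-L/8}\big)^d\leq\epsilon.
\]

\section{On the Lipschitz constant over the support}\label{app:sharpening}

\begin{proof}[Proof of Proposition \ref{prop:path}]
Work on the event that the $B_i$ cover $\supp(\PB)$. Let $\gamma:[0,T]\to\supp(\PB)$ be a path from $x$ to $y$, parametrised by arc length. The sets $I_i:=\gamma^{-1}(B_i)$ cover $[0,T]$, and by \eqref{eq:local} the Lipschitz map $f\circ\gamma$ is $K(f)$-Lipschitz on each of them. Each $I_i$ has only countably many isolated points. At almost every time, therefore, the derivative of $f\circ\gamma$ exists and is a limit of difference quotients within one $I_i$, so it has norm at most $K(f)$. Integrating and taking the infimum over paths proves the first claim. For the second, observe that
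\[
\|f^*(x_j)-f^*(x_k)\|_2-2\ell\leq\|f(x_j)-f(x_k)\|_2\leq K(f)\dist(x_j,x_k),
\]
and that $K(f)\leq\max_i\|Jf(x_i)\|_2+\max_iV_{B_i}(Jf)$.
\end{proof}

\end{document}
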